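# Solving rank-deficient errors-in-variables problems below the Gaussian noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for rank-deficient scaled total least squares (STLS) problems discard the singular values that are hidden by noise. We show that this loses accuracy, and we determine how much. Suppose that a consistent $m\times n$ system of rank at most $k$, with $m\ge n$ and $n$ large, has a solution of norm at most one. All entries of the matrix and the right-hand side are observed with independent Gaussian errors of known standard deviation $\xi$. We prove that the smallest residual in the unperturbed system that can be guaranteed with probability $0.9$ is, up to absolute constants,
$$\xi\,(mn)^{1/4}\,\frac{n^{-1/(8k)}}{\min\{k,\ 1+\log(n/k)\}},$$
and we give a polynomial time algorithm that attains it. In contrast, the STLS solution, with any scale at most one and any truncation level at most $n/100$, has worst-case residual of order at least $\xi(mn)^{1/4}$. The improvement is possible only if the computed solution is allowed to have a large norm.

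## 1 Introduction

The scaled total least squares problem of Rao [15], in the form given by Paige and Strakoš [14], asks for the smallest correction to $C=[A\ \ \lambda b]$ that makes $Ax\approx b$ consistent. Here $A\in\mathrm R^{m\times n}$, $b\in \mathrm R^m$ and $\lambda>0$. Xu, Qiao and Wei [19] treat the case where $A$ has numerical rank $k<n$. Let $V_2$ contain the last $n+1-k$ right singular vectors of $C$, and let $e$ be the last column of $I_{n+1}$. Their solution can be written as
$$\lambda x_{\rm STLS}=-z(1:n)/z(n+1),\qquad z=V_2V_2^Te. \tag{1}$$
They compute it from a rank-revealing decomposition and test it on rank $k$ matrices with Gaussian perturbations. Their rank tolerance lies above the noise, and they recommend $\lambda<1$.

This raises a question. How accurately can the unperturbed system be solved from such data, and does a good choice of the scale and the tolerance achieve that accuracy? We study the model
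$$A=A_0+\xi E,\qquad b=b_0+(\xi/\lambda) f,\qquad 1\le k\le n\le m, \tag{2}$$
where $E$ and $f$ have independent standard normal entries. We call $(A_0,b_0)$ *admissible* if $\mathrm{rank}(A_0)\le k$ and $b_0=A_0x_0$ for some $x_0$ with $\|x_0\|\le R$. The numbers $\xi,\lambda,k,R$ are known. Nothing else is assumed about the singular values or vectors of $A_0$. An *estimator* $\hat x$ is any function of $(A,b)$, possibly randomized. We measure its error by
$$\mathrm{res}(\hat x)=\|A_0\hat x-b_0\|\quad\text{or}\quad \mathrm{dist}(\hat x)=\min\{\|\hat x-x\|:A_0x=b_0\}.$$
These satisfy $\mathrm{res}(\hat x)\ge\sigma_{\min}(A_0)\,\mathrm{dist}(\hat x)$, where $\sigma_{\min}$ is the smallest nonzero singular value.

The answer is governed by
$$\Phi=(mn)^{1/4}\,\frac{n^{-1/(8k)}}{\min\{k,\ 1+\log(n/k)\}}. \tag{3}$$
Below, $K$ and $c$ denote positive absolute constants that may change from line to line. The last two results require $n$ to exceed an absolute constant.

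- An explicit algorithm achieves $\mathrm{res}(\hat x)\le K\xi\Phi\max\{R,1/\lambda\}$ with probability at least $0.9$ on every admissible pair (Theorem 4.1).
- Every estimator has $\mathrm{dist}(\hat x)\ge c\min\{R,1/\lambda\}$, with probability at least $0.2$, on some admissible pair with $\sigma_{\min}(A_0)\ge c\xi\Phi$ (Theorem 5.2).
- Let $\lambda R=1$. The solution (1), with any scale up to $\lambda$ and any truncation level up to $n/100$, has $\mathrm{res}\ge c\xi R(mn)^{1/4}$ with probability at least $0.4$ on some admissible pair of rank one (Theorem 6.1).

When $\lambda R$ is of order one, so that the errors in $A$ and $b$ are of comparable importance, the first two results match. The optimal residual is then of order $\xi R\Phi$, and $\xi\Phi$ is the size of singular value above which the system can be solved accurately.

For comparison, when $m$ and $n$ grow proportionally and the rank is fixed, a singular value of $A_0$ below $\xi(mn)^{1/4}$ produces no outlier in the spectrum of $A$ [4]. For fixed $k$, our threshold is smaller by the factor $n^{1/(8k)}$. So a system can be solved although the singular values of $A$ do not reveal its rank. The gain comes from rank deficiency, and it disappears when $k$ is proportional to $n$.

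Gleser [7] proved the consistency of total least squares in fixed dimension, and Aishima [2] treated collinear data. High-dimensional error bounds for noisy low rank matrices were given by Agarwal, Shah and Shen [1] for the truncated SVD and by Hirshberg [9] for least squares. The preprint [20] obtains minimax prediction rates under measurement error by thresholded iterated Tikhonov regularization. To our knowledge, neither the rate (3) nor a worst-case improvement on $\xi R(mn)^{1/4}$ has appeared before.

Several of our tools are borrowed. Removing bias by adding imaginary noise is due to Stefanski and Cook [16], and the absence of bias in non-Hermitian outliers [17] is a related phenomenon. Kong and Valiant [10] combine moment estimates with polynomial approximation to estimate a scalar functional in regression. Fitting moments and then applying Gauss quadrature follows Wu and Yang [18]. Exponents that depend on the number of atoms are known for finite mixtures [8, 18]. Lower bounds by moment matching go back to [11], and inverse determinants occur in the likelihood ratios of [13].

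Section 2 presents the algorithm, and Section 3 constructs the filter that it uses. Section 4 contains the perturbation analysis and Section 5 the lower bound. Section 6 makes the comparison with STLS.

## 2 Algorithm

Dividing the data by $\xi$, we assume $\xi=1$ in all derivations. We write $h=\sqrt{mn}$ and use $\|\cdot\|$ for the 2-norm.

The vector $z$ in (1) is a step function of $C^TC$ applied to $e$. We keep this form and make two changes. First, we add imaginary noise of the same size as the real noise, and we continue to use the transpose rather than the conjugate transpose. The total noise is then invariant under multiplication by a phase, so holomorphic functions of the data have no bias. Second, we replace the step function by a rational filter whose zeros may lie far below the noise level.

**Algorithm 1 (Filtered STLS algorithm)**
*Given $A,b,\lambda,k,R$, this algorithm computes $\hat x$.*

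1. Set $\lambda_1=1/(10\max\{R,1/\lambda\})$. Add independent Gaussian noise to the last column of $[A\ \ \lambda_1b]$ to raise its noise variance to one. The result is $C_0+N_1$, where $C_0=[A_0\ \ \lambda_1b_0]$ and $N_1$ is standard normal.
2. Draw an independent copy $N_2$ of $N_1$, and form $\widetilde C=C_0+N_1+\sqrt{-1}\,N_2$.
3. With $\tau=K_0h$, let $T=\tau(\widetilde C^T\widetilde C+\tau I)^{-1}$ and $S=I-T$.
4. From the numbers $\eta_j=\mathrm{Re}\,(e^TS^je)$, compute a real polynomial $r$ with $r(0)=1$ by Algorithm 2.
5. Set $z=\mathrm{Re}\,(T\,r(S)e)$ and $\lambda_1\hat x=-z(1:n)/z(n+1)$.

The absolute constant $K_0$ is fixed in Section 4. If a step breaks down, the output is zero. The degree of $r$ and the number of moments used are $O(\log n)$. Thus the matrix computations cost $O(mn^2)$ operations. Step 4 needs at most one linear program with $n$ variables and one Gauss rule with $O(\log n)$ nodes.

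## 3 Computing the Filter

For $p(s)=\sum p_js^j$, define the submultiplicative norm $\|p\|_*=\sum 40^j|p_j|$. Section 4 shows that, with probability at least $0.9$,
$$\Big|\eta_j-\int s^jd\mu\Big|\le 40^{j+1}/\sqrt n\qquad(j\ge1), \tag{4}$$
where $\mu$ is a measure on $(0,1)$ with at most $k$ atoms and mass at most $1/100$. We need a polynomial $r$ for which both $\int s\,r^2d\mu$ and $\|r\|_*/\sqrt n$ are small.

We use the classical residual polynomial [12]
$$q_{j,a}(s)=\frac{\sin((2j-1)\varphi)}{(2j-1)\sin\varphi},\qquad s=a\sin^2\varphi .$$
It has degree $j-1$ in $s$, and $q_{j,a}(0)=1$. On $[0,a]$ it satisfies
$$|q_{j,a}|\le1,\qquad s\,q_{j,a}^2\le a/(2j-1)^2. \tag{5}$$
Its $i$th zero is $a\sin^2(i\pi/(2j-1))\ge a\,i^2/j^2$. Since $(j^j/j!)^2\le8^j$, we have $\|q_{j,1}\|_*\le640^j$.

Set
$$\delta=120/\sqrt n,\qquad \theta=12800\,\delta^{1/(2k)},\qquad a_j=\theta j^2/k^2 .$$
We have not tried to optimize the constants.

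**Algorithm 2 (Filter)**
*Given $n$, $k$ and the $\eta_j$, this algorithm computes $r$.*

1. If $\theta>1$, return $q_{J,1}$, where $J$ is the largest positive integer with $1640\cdot640^J\sqrt{k/n}\le1/(10J)$. If $\theta>1$ and there is no such integer, return $r=1$.
2. Find a nonnegative measure $\mu'$ on $\{1/n,2/n,\dots,1\}$, of mass at most one, with $|\eta_j-\int s^jd\mu'|\le2\cdot40^{j+1}/\sqrt n$ for $1\le j\le2k$.
3. If $\mu'$ has at most $k$ atoms, let $\hat\mu=\mu'$. Otherwise, define $\hat\mu$ by letting $s\,d\hat\mu$ be the $k$-point Gauss rule of $s\,d\mu'$. List the atoms of $\hat\mu$ as $s_1\le\dots\le s_k$, padding with zeros.
4. If $s_j\le a_j$ for some $j$, take the largest such $j$ and return $q_{j,a_j}(s)\prod_{i>j}(1-s/s_i)$.
5. Let $Q=\prod_{i}(1-s/s_i)$ and $P_j=\prod_{i\ne j}(1-s/s_i)$. If $\int sP_j^2d\hat\mu\le\theta/k^2$ for some $j$, return that $P_j$.
6. Otherwise, return $Q$.

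Assume (4) and $\theta\le1$. Step 2 is feasible, because rounding the atoms of $\mu$ up to the grid changes its $j$th moment by at most $j/n$. Step 3 preserves the moments of orders $1,\dots,2k$. It also keeps the mass at most one. Indeed, when the Gauss rule is used, $1-Q^2$ has degree $2k$, vanishes at zero and equals one at the nodes. So the mass of $\hat\mu$ is $\int(1-Q^2)d\mu'\le1$.

Write $\langle p,q\rangle=\int s\,pq\,d\mu$, and define $\langle p,q\rangle_{\hat\mu}$ in the same way. The $j$th moments of $\mu$ and $\hat\mu$ differ by at most $40^j\delta$ for $1\le j\le 2k$. Hence
$$|\langle p,q\rangle-\langle p,q\rangle_{\hat\mu}|\le40\,\delta\,\|p\|_*\|q\|_*\qquad\text{if }\deg(pq)\le2k-1. \tag{6}$$
Put $\Lambda=(640/\theta)^k$. The choice of $\theta$ gives
$$\omega:=40\,\delta\Lambda^2=40\cdot400^{-k}\le1/(10k^3). \tag{7}$$

A factor $1-s/\rho$ with $\rho\ge a_i$ has norm at most $80/a_i$, and $\prod_{i\le k}(80/a_i)\le\Lambda$. The zeros of the polynomial in step 4 are bounded below by the numbers $a_i$, $i\ne j$, respectively. If step 5 is reached, the same holds for $P_j$. These polynomials therefore have norm at most $\theta\Lambda$, and similarly $\|Q\|_*\le\Lambda$. All their zeros are real and at least $a_1$, so all of them are bounded by one on $[0,a_1]$.

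Suppose that $r$ is returned in step 4 or step 5. Then $\langle r,r\rangle_{\hat\mu}\le\theta/k^2$. For step 4, this follows from (5), since $r$ vanishes at $s_{j+1},\dots,s_k$ and $|r|\le|q_{j,a_j}|$ on $[0,a_j]$. As $\deg r=k-1$, (6) gives
$$\langle r,r\rangle\le\theta/k^2+\omega\theta^2\le2\theta/k^2.$$

Suppose now that step 6 is reached. Here we use the fact that $\mu$ itself has at most $k$ atoms. The $P_j$ form a basis of the polynomials of degree less than $k$. They are orthogonal for $\hat\mu$, with squared norms larger than $\theta/k^2$. By (6) and (7), the Gram matrix $M=(\langle P_i,P_j\rangle)$ satisfies
$$M\succeq(\theta/k^2-k\omega\theta^2)I\succeq\frac{\theta}{2k^2}I.$$
Since $Q$ vanishes on the atoms of $\hat\mu$, (6) also shows that $y_j=\langle Q,P_j\rangle$ satisfies $|y_j|\le\omega\theta$. On the atoms of $\mu$, the polynomial $Q$ agrees with a polynomial of degree less than $k$. Consequently,
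$$\langle Q,Q\rangle=y^TM^{-1}y\le2k^3\omega^2\theta\le\theta/k^2 .$$
We have proved the following lemma.

**Lemma 3.1** *If (4) holds and $\theta\le1$, then Algorithm 2 returns a polynomial with $r(0)=1$ such that*
$$\int s\,r^2d\mu\le2\theta/k^2,\qquad\|r\|_*\le\Lambda,\qquad|r|\le1\ \text{ on }[0,\theta/k^2].$$

## 4 Perturbation Analysis

We use two standard facts. First, let $G$ be a $p\times q$ standard normal matrix. With probability at least $1-2\exp(-u^2/2)$,
$$\big|\,\|Gv\|-\sqrt p\,\big|\le\sqrt q+u\quad\text{for all unit vectors }v; \tag{8}$$
see [6]. Second, an $L$-Lipschitz real function of a standard normal vector has variance at most $L^2$ [5].

Let $T_0=\tau(C_0^TC_0+\tau I)^{-1}$, $S_0=I-T_0$ and $B=T_0^{1/2}$. Then $\|B\|\le1$ and $\|C_0B\|\le\sqrt\tau$. With $N=N_1+\sqrt{-1}\,N_2$, we have
$$T=B(I+\Delta)^{-1}B,\qquad\Delta=\Delta(N)=\tau^{-1}B\,(C_0^TN+N^TC_0+N^TN)\,B .$$
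This factorization makes our bounds independent of $\|A_0\|$.

Let $U\in\mathrm R^{m\times k}$ have orthonormal columns whose span contains $\mathrm{range}(C_0)$. Define
$$\mathcal E=\{N:\ \|N\|\le K_1\sqrt m,\ \ \|U^TN\|\le K_1\sqrt n,\ \ \|N^TN\|\le K_1h\}.$$
The matrix $N^TN$ is a combination of the four blocks of $[N_1\ N_2]^T[N_1\ N_2]-mI$, with coefficients of modulus one. So by (8), $\mathcal E$ has probability at least $0.99$ for a large absolute constant $K_1$. For $N,N'\in\mathcal E$,
$$\|\Delta(N)\|\le2K_1\sqrt{n/\tau}+K_1h/\tau,\qquad \|\Delta(N)-\Delta(N')\|\le\Big(\frac2{\sqrt\tau}+\frac{2K_1\sqrt m}{\tau}\Big)\|N-N'\|.$$
Since $h\ge n$, we can fix $K_0$ so that these bounds are at most $1/20$ and $\|N-N'\|_F/\sqrt n$ respectively. On $\mathcal E$ we then have
$$\|T-T_0\|\le1/19,\qquad\|S\|\le2,\qquad\|C_0Te\|\le2\sqrt\tau. \tag{9}$$

Let $\phi(N)$ be either $e^TS^je$ or $v^T(I+\Delta)^{-1}BS^je$, where $v$ is fixed and $\|v\|\le1$. By telescoping the products, $\phi$ is Lipschitz on $\mathcal E$ with constant
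$$(j+1)2^{j+1}/\sqrt n\le4^{j+1}/\sqrt n.$$
If $N\in\mathcal E$ and $|\zeta|\le1$, then $\zeta N\in\mathcal E$, and $\phi(\zeta N)$ is holomorphic in $\zeta$. For $|\zeta|=1$, multiplication by $\zeta$ preserves both $\mathcal E$ and the law of $N$. The mean value property therefore gives
$$\mathrm E[\phi(N)\mid\mathcal E]=\phi(0).$$
Extend the real and imaginary parts of $\phi$ from $\mathcal E$ to the whole space without increasing their Lipschitz constants. Since the conditional mean minimizes the conditional mean square deviation, the variance bound gives
$$\mathrm E\big[|\phi(N)-\phi(0)|^2\,1_{\mathcal E}\big]\le2\cdot16^{j+1}/n .$$

Apply this to $e^TS^je$, and also with $v^T$ equal to each of the $k$ rows of $U^TC_0B/\sqrt\tau$, summing over these rows. By Markov's inequality and a union bound over $j$, outside a subset of $\mathcal E$ of probability at most $4/99$ we have, for all $j\ge0$,
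$$|e^T(S^j-S_0^j)e|\le\frac{40^{j+1}}{\sqrt n},\qquad\|C_0(TS^j-T_0S_0^j)e\|\le40^{j+1}\sqrt{\frac{\tau k}n}. \tag{10}$$
Thus (9) and (10) hold together with probability at least $0.9$. We assume them from now on.

Let $\mu$ be the spectral measure of $S_0$ at $e$, with its atom at zero removed. It has at most $k$ atoms. Its mass is the squared distance from $e$ to the null space of $C_0$. This is at most $\lambda_1^2\|x_0\|^2\le1/100$, because $(-\lambda_1x_0^T,1)^T$ is a null vector. So (4) holds.

Since $T_0C_0^TC_0T_0=\tau S_0(I-S_0)$, (10) gives
$$\|C_0z\|\le\sqrt\tau\Big[\Big(\int s\,r^2d\mu\Big)^{1/2}+40\sqrt{k/n}\,\|r\|_*\Big], \tag{11}$$
$$z(n+1)\ge0.99-\int|r|\,d\mu-1640\,\|r\|_*/\sqrt n. \tag{12}$$
Also, $\mathrm{res}(\hat x)=\|C_0z\|/(\lambda_1|z(n+1)|)$. It remains to show that $z(n+1)\ge1/2$ and $\|C_0z\|\le K\Phi$.

Suppose that $\theta\le1$. Splitting the integral at $\theta/k^2$ and using Lemma 3.1 with the Cauchy–Schwarz inequality, we get $\int|r|d\mu\le0.01+0.1\sqrt2$. The last term of (12) is at most $\omega\le0.1$. Hence $z(n+1)\ge1/2$. The square of the second term in the bracket of (11) is at most $k\delta^2\Lambda^2\le k\delta\omega\le\theta/k^2$. So
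$$\|C_0z\|\le3\sqrt{\tau\theta}/k\le K(mn)^{1/4}n^{-1/(8k)}/k\le K\Phi .$$

Suppose that $\theta>1$. Then $n^{-1/(8k)}\ge c$, so $\Phi\ge c\sqrt\tau/(1+\log(n/k))$. If the integer $J$ exists, then (5), (11) and (12) give $z(n+1)\ge1/2$ and $\|C_0z\|\le2\sqrt\tau/J$. Its maximality gives $J\ge c(1+\log(n/k))$, as required. If $J$ does not exist, then $n/k\le K$ and $r=1$, and both estimates follow from (9).

Restoring $\xi$, we arrive at the following theorem.

**Theorem 4.1** *In the model (2), for every admissible pair, the output of Algorithm 1 satisfies*
$$\mathrm{res}(\hat x)\le K\xi\,\Phi\max\{R,1/\lambda\}$$
*with probability at least $0.9$. On the same event, if $A_0\neq0$, then $\mathrm{dist}(\hat x)\le K\xi\Phi\max\{R,1/\lambda\}/\sigma_{\min}(A_0)$.*

## 5 Lower Bound

We first take $\xi=\lambda=R=1$ and $k\le n/100$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in all other parameters. We use three more standard facts.

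- (a) The probability that a centered Gaussian vector lies in a symmetric convex set does not increase if its mean is shifted or its covariance is increased [3].
- (b) Suppose that a density $\exp(-V)$ on a convex set has $\nabla^2V\succeq I/2$. Then $\mathrm E\exp(X-\mathrm EX)\le\exp(L^2)$ for every $L$-Lipschitz $X$ [5].
- (c) Two centered Gaussian laws with inverse covariances $M_1,M_2$ between $I/2$ and $I$ have total variation distance at most $K\|M_1-M_2\|_F$. This follows from the formula for their relative entropy and Pinsker's inequality.

We begin by constructing random admissible pairs whose posterior law is essentially Gaussian. Fix $0<\vartheta\le1/100$, numbers $t_1,\dots,t_k\in(0,\vartheta]$, and $\beta\in\mathrm R^k$ with $\|\beta\|\le1/4$. For $W=[w_1,\dots,w_k]\in\mathrm R^{n\times k}$, put
$$Y=\begin{bmatrix}W\\ \beta^T\end{bmatrix}D,\qquad D=\mathrm{diag}(t_in/h)^{1/2}.$$
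With $C=[A\ \ b]$, consider the unnormalized density
$$\exp\Big(-\tfrac12\|C\|_F^2+\tfrac12\|CY\|_F^2-\tfrac12\sum_i(n+t_ih)\|w_i\|^2\Big) \tag{13}$$
in the variables $(A,b,W)$. Write
$$Z=(A^TA-mI)/h,\qquad g=A^Tb/h .$$
Let $\mathcal W$ be the event that all singular values of $W$ lie in $[1/2,2]$, and let $\mathcal A$ be the event $\|Z\|\le4$. Denote by $\mathrm P_{\mathcal W}$ and $\mathrm P_{\mathcal A}$ the normalized restrictions of (13) to these events. The calculations below show that both restrictions have finite mass.

Under $\mathrm P_{\mathcal W}$, we have $\|Y\|^2\le5\vartheta n/h\le1/20$. Given $W$, the rows of $C$ are independent centered Gaussians with covariance
$$(I-YY^T)^{-1}=I+Y(I-Y^TY)^{-1}Y^T.$$
So $\mathrm P_{\mathcal W}$ is a mixture of models (2), with
$$[A_0\ \ b_0]=G\,(I-Y^TY)^{-1/2}D\,[W^T\ \ \beta]$$
and $G$ an independent $m\times k$ standard normal matrix. The solutions of $A_0x=b_0$ are those of $W^Tx=\beta$. Hence the pair is admissible, and
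$$\mathrm{dist}(\hat x)\ge\|W^T\hat x-\beta\|/2. \tag{14}$$
By (8), with high probability,
$$\tfrac13\big(h\min_it_i\big)^{1/2}\le\sigma_{\min}(A_0)\le\|A_0\|\le3(h\vartheta)^{1/2}. \tag{15}$$
The row covariance differs from $I$ by at most $6\vartheta n/h$ in norm. So (8), with $u=\sqrt n/10$, gives $\|Z\|\le1.06\cdot3.41+6\vartheta<4$ with high probability. That is, $\mathrm P_{\mathcal W}(\mathcal A)\to1$.

Now consider $\mathrm P_{\mathcal A}$. The terms with index $i$ in the exponent of (13) add up to
$$-\tfrac n2\,w_i^T(I-t_iZ)w_i+nt_i\beta_i\,g^Tw_i+\tfrac{n}{2h}\,t_i\beta_i^2\|b\|^2 .$$
Thus, given $(A,b)$, the $w_i$ are independent and
$$w_i\sim\mathcal N\big(\beta_it_i(I-t_iZ)^{-1}g,\ \ n^{-1}(I-t_iZ)^{-1}\big). \tag{16}$$
Integrating them out, we find that $b$ given $A$ is $\mathcal N(0,(I-F)^{-1})$, where
$$F=\frac nh\sum_i\beta_i^2t_i\,I+\frac1m\,A\Big[\sum_i\beta_i^2t_i^2(I-t_iZ)^{-1}\Big]A^T. \tag{17}$$
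Since $\|A\|^2\le5m$ on $\mathcal A$, we have $0\preceq F\preceq\vartheta I$. Integrating out $b$, we find that $A$ has density on $\mathcal A$ proportional to
$$\exp(-\|A\|_F^2/2)\,\det(I-F)^{-1/2}\prod_i\det(I-t_iZ)^{-1/2}. \tag{18}$$

Given $A$, the covariance of $g$ is at most $10I/n$. So $\|g\|\le4$ with high probability. In that case the conditional mean of $W$ has Frobenius norm at most $2\vartheta$. The centered part of $W$ can be written as $G'/\sqrt n+G''$. Here $G'$ is standard normal, and $G''$ is a centered Gaussian matrix with covariance at most $16\vartheta^2I/n$. By (8) and (a), with high probability the singular values of $G'/\sqrt n$ lie in $[0.8,1.2]$ and $\|G''\|\le5\vartheta$. Hence $\mathrm P_{\mathcal A}(\mathcal W)\to1$.

Both laws are therefore close to the normalized restriction of (13) to $\mathcal A\cap\mathcal W$. This proves the following lemma.

**Lemma 5.1** *The total variation distance between $\mathrm P_{\mathcal W}$ and $\mathrm P_{\mathcal A}$ tends to zero as $n\to\infty$, uniformly in the parameters above. The first law is a mixture of admissible models satisfying (14) and, with high probability, (15). The second satisfies (16)–(18) and, with high probability, $\|g\|\le4$.*

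Next we choose the $t_i$ and $\beta_i$. Given $J\ge1$, let $L=2J-1$ and
$$u_i=\vartheta\sin^2\varphi_i,\quad\varphi_i=\frac{(2i-1)\pi}{4L}\quad(1\le i\le L),\qquad u_0=u_1/2 .$$
These $2J$ nodes lie in $[\vartheta/(32J^2),\vartheta]$. Let $\gamma_0,\dots,\gamma_L$ be the values at zero of their Lagrange basis polynomials. The $\gamma_i$ alternate in sign, and
$$\sum_i\gamma_i=1,\qquad\sum_i\gamma_iu_i^j=0\quad(1\le j\le2J-1). \tag{19}$$
For the Chebyshev nodes $u_1,\dots,u_L$ alone, the corresponding values have modulus $\cot(\varphi_i)/L\le4/(\pi(2i-1))$. Adding $u_0$ multiplies this modulus by
$$\frac{u_0}{u_i-u_0}\le\frac{u_1}{u_i}\le\min\Big\{1,\frac{\pi^2}{4(2i-1)^2}\Big\}.$$
So $\sum_{i\ge1}|\gamma_i|\le1.5$, and (19) gives $\sum_{i\ge0}|\gamma_i|\le4$.

To the node $u_i$ we attach $\beta_i=|\gamma_i|^{1/2}/8$, so that $\sum\beta_i^2\le1/16$. Expanding in geometric series and using (19), we see that
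$$H_l(y)=\sum_i\frac{\gamma_iu_i^l}{1-u_iy}\quad\text{satisfies}\quad|H_l(y)|\le2\varepsilon,\qquad\varepsilon:=(4\vartheta)^{2J}, \tag{20}$$
for $l=1,2$ and $|y|\le4$.

Fix an estimator, conditioning on its random choices if it has any. Say that it *succeeds* if $\|W^T\hat x-\beta\|\le1/64$.

*Small rank.* Let $k<4\log n$. Take $J=k$ and $\vartheta=c_1n^{-1/(4k)}$ with a small absolute constant $c_1$. Then $\varepsilon\sqrt n\le16c_1^2$. Let $\mathrm P^+$ be the law $\mathrm P_{\mathcal A}$ whose $t_i$ are the $k$ nodes with $\gamma_i>0$. Let $\mathrm P^-$ be the one for the $k$ nodes with $\gamma_i<0$. We first show that the data cannot distinguish them.

By (17), (19) and (20),
$$F^+-F^-=\frac{A\,H_2(Z)A^T}{64m},\qquad\|F^+-F^-\|_F\le\varepsilon\sqrt n .$$
By (c), the two conditional laws of $b$ are within $K\varepsilon\sqrt n$ in total variation.

To compare the laws of $A$, let $\sigma_1>\dots>\sigma_n$ be its singular values, and put $y_a=(\sigma_a^2-m)/h$. By (18), their densities are proportional to
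$$\exp\Big(\sum_a\big[-\sigma_a^2/2+\psi_\pm(y_a)\big]\Big)\prod_a\sigma_a^{m-n}\prod_{a<a'}(\sigma_a^2-\sigma_{a'}^2)$$
on the convex set of ordered positive $\sigma_a$ with $|y_a|\le4$. Here, with sums over the respective nodes,
$$\psi_\pm(y)=-\tfrac12\sum\log(1-u_iy)-\tfrac12\log\Big(1-\frac nh\sum\beta_i^2u_i-\Big(1+\frac{hy}m\Big)\sum\frac{\beta_i^2u_i^2}{1-u_iy}\Big).$$
The singular vectors have the same law in both cases.

On $[-4,4]$, the first two derivatives of $\psi_\pm$ are bounded by $Kk\vartheta$. Also, $|dy_a/d\sigma_a|\le5/\sqrt n$ and $d^2y_a/d\sigma_a^2\le2/n$. So the second derivative of $\psi_-(y_a)$ in $\sigma_a$ is bounded by $Kk\vartheta/n\le1/2$. The two products are log-concave. Hence (b) applies to the singular values under $\mathrm P^-$.

Because the two sets of nodes interlace, the first sums contribute to $\psi_+'-\psi_-'$ half an alternating sum of the increasing positive terms $u_i/(1-u_iy)$. Thus $|\psi_+'-\psi_-'|\le K\vartheta$, with no factor $k$. The logarithm $X$ of the ratio of the two densities is therefore $K\vartheta$-Lipschitz. Since $\mathrm E^-X\le0$, (b) gives $\mathrm E^-\exp(2X)\le\exp(K\vartheta^2)$. So the two laws of $A$ are within $K\vartheta$ in total variation. For small $c_1$, the two laws of $(A,b)$ are within $0.05$.

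Now fix data with $\|g\|\le4$. By (16), under each law $\beta^TW^T\hat x$ is conditionally Gaussian. Its means $\alpha_\pm$ satisfy
$$|\alpha_+-\alpha_-|=|\hat x^TH_1(Z)g|/64\le\varepsilon\|\hat x\|/8 .$$
Success requires this variable to lie within $1/256$ of $\|\beta^\pm\|^2$, and $\|\beta^+\|^2-\|\beta^-\|^2=1/64$.

Suppose that both conditional success probabilities exceed $1/2$. Then each mean lies in its target interval. So $|\alpha_+-\alpha_-|\ge1/128$, and $\|\hat x\|\ge1/(16\varepsilon)$. On the other hand, the variance under $\mathrm P^+$ is at least $\|\hat x\|^2/(128n)$. A Gaussian that gives probability more than $1/2$ to an interval of length $1/128$ has standard deviation at most $1/128$. So $\|\hat x\|\le\sqrt n/11$. These bounds contradict each other when $\varepsilon\sqrt n\le1/2$.

Hence, for these data, one of the two conditional failure probabilities is at least $1/2$. Integrating, the two failure probabilities add up to at least $\frac12(0.95-o(1))$. One of them is at least $0.23$ for large $n$. In this case $\min\{k,1+\log(n/k)\}\ge ck$, so the lower bound in (15) is at least $c\sqrt{h\vartheta}/k\ge c\Phi$.

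*Large rank.* Let $4\log n\le k\le n/100$. Take $\vartheta=1/100$ and $J=\lceil\log(n/k)\rceil$, so that $2J\le k$ and $\varepsilon\le\sqrt{k/n}$. One law $\mathrm P_{\mathcal A}$ now suffices. It uses all $2J$ nodes, together with $k-2J$ indices having $t_i=\vartheta$ and $\beta_i=0$.

Fix data with $\|g\|\le4$, and suppose that the conditional success probability exceeds $1/2$. On success, $\sum_i\mathrm{sign}(\gamma_i)\beta_iw_i^T\hat x$ lies within $1/256$ of $1/64$. Its conditional mean is $\hat x^TH_1(Z)g/64$. As before, we get
$$\|\hat x\|\ge1/(16\varepsilon)\ge\sqrt{n/k}\,/16.$$
But the $k$ entries of $W^T\hat x-\beta$ are independent Gaussians with variances at least $\|\hat x\|^2/(2n)$. The median of a $\chi^2_k$ variable is at least $k/3$, so (a) gives $\|\hat x\|\le\sqrt{6n/k}\,/64$. This is a contradiction.

The failure probability is therefore at least $1/2-o(1)$, and the lower bound in (15) is at least $c\sqrt h/J\ge c\Phi$. If $k>n/100$, we use this construction with rank $\lfloor n/100\rfloor$. Then $J$ is bounded and $\Phi\le\sqrt h$, so the same conclusion holds.

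In all cases, Lemma 5.1 transfers the failure probability to $\mathrm P_{\mathcal W}$. By averaging and (14), some fixed admissible pair satisfying (15) has $\mathrm{dist}(\hat x)\ge1/128$ with probability at least $0.2$.

For general $\lambda$ and $R$, multiply $b$ and $x_0$ by $\min\{R,1/\lambda\}$, and add independent noise to $b$ to raise its standard deviation to $1/\lambda$. This turns any estimator for (2) into one for the normalized problem. We have proved the following theorem.

**Theorem 5.2** *There are absolute constants $n_0$ and $c>0$ with the following property. In the model (2) with $n\ge n_0$, for every estimator there is an admissible pair with $\sigma_{\min}(A_0)\ge c\xi\Phi$ on which, with probability at least $0.2$,*
$$\mathrm{dist}(\hat x)\ge\frac{\min\{R,1/\lambda\}}{128},\qquad\text{and hence}\qquad\mathrm{res}(\hat x)\ge\frac{c\,\xi\Phi\min\{R,1/\lambda\}}{128}.$$

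## 6 Comparison with STLS

Again let $\xi=\lambda=R=1$. For $\kappa\ge1$, apply Lemma 5.1 with $k=1$, $\beta=1/4$ and $t_1=\vartheta=1/(100\kappa)$. If $\|g\|\le4$ and $\|\hat x\|\le\kappa$, then by (16) the conditional mean of $w_1^T\hat x$ is at most $8\beta t_1\kappa<\beta/2$. So $|w_1^T\hat x-\beta|\ge1/8$ with conditional probability at least $1/2$. By (14) and (15), for every estimator there is therefore an admissible pair of rank one such that
$$\tfrac1{30}\sqrt{h/\kappa}\le\|A_0\|\le\tfrac3{10}\sqrt{h/\kappa},\qquad\mathrm P\big(\|\hat x\|>\kappa\ \text{ or }\ \mathrm{dist}(\hat x)\ge1/16\big)\ge0.45. \tag{21}$$

We now bound the norm of the STLS solution on such a pair, with $\kappa=200$. Let $x$ be given by (1) with scale $\lambda'\le1$ and truncation level $j\le n/100$. Let $p$ be the squared norm of the projection of $e$ on the first $j$ right singular vectors of $C=[A\ \ \lambda'b]$. Then $\lambda'^2\|x\|^2=p/(1-p)$.

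The spectral measure of $C^TC$ at $e$ has mean $\lambda'^2\|b\|^2$ and variance $\lambda'^2\|A^Tb\|^2$. By interlacing, it gives mass at least $p$ to $[\sigma_j(A)^2,\infty)$. If $\sigma_j(A)>\|b\|$, the one-sided Chebyshev inequality shows that $p<1$ and
$$\|x\|\le\frac{\|A^Tb\|}{\sigma_j(A)^2-\|b\|^2}. \tag{22}$$

Let $Z_0=(E^TE-mI)/h$. The Wishart traces $\mathrm{tr}\,Z_0$ and $\mathrm{tr}\,Z_0^2$ have means $0$ and $n+1$, and bounded variances. Also, $\|Z_0\|\le4$ with high probability. So, with high probability, the positive eigenvalues of $Z_0$ add up to at least $n/10$, and more than $n/100+1$ of them exceed $1/24$. Since $A_0$ has rank one,
$$\sigma_j(A)^2\ge\sigma_{j+1}(E)^2\ge m+h/24.$$
Moreover, $\|b_0\|^2\le\|A_0\|^2\le h/2000$, and $E$ is independent of $b$. So, with high probability, $\|b\|^2\le m+h/48$ and
$$\|A^Tb\|\le\|E^Tb\|+\|A_0^Tb\|\le3h.$$
Then (22) gives $\|x\|\le144<\kappa$, simultaneously for all such $\lambda'$ and $j$. Together with (21), this proves our last theorem.

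**Theorem 6.1** *Consider the model (2) with $\lambda R=1$ and $n$ larger than an absolute constant.*

1. *Let $\kappa\ge1$. Every estimator satisfying $\|\hat x\|\le\kappa R$ has $\mathrm{res}(\hat x)\ge c\,\xi R(mn)^{1/4}/\sqrt\kappa$, with probability at least $0.4$, on some admissible pair of rank one.*
2. *Let the scale in $(0,\lambda]$ and the truncation level, at most $n/100$, be chosen by any rule, possibly depending on the data. The resulting STLS solution has $\mathrm{res}(x_{\rm STLS})\ge c\,\xi R(mn)^{1/4}$, with probability at least $0.4$, on some admissible pair of rank one.*

We note the following about the scope of these results.

- For $\lambda R=1$ and $k\le n/100$, the worst-case residual of these STLS solutions exceeds the optimum by a factor of at least $c\,n^{1/(8k)}\min\{k,1+\log(n/k)\}$. Lowering the scale does not remove this factor.
- By the first part of Theorem 6.1, an unbounded gain requires solutions of unbounded norm. Algorithm 1 approximates the solution set of $A_0x=b_0$. It need not approximate the solution of minimal norm.
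- The two bounds match when $\lambda R$ is bounded above and below by constants. We have not determined the rate when $\lambda R$ tends to zero or infinity, or when the noise is not Gaussian. Our constants are large, and we make no claim about performance at practical sizes.
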